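\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Optimal Delay for Online Detection of a Weak Community with Limited Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how quickly a procedure with $M$ bits of memory can detect a weak community of $s=N^\beta$ nodes that emerges in a sequence of Erd\H{o}s--R\'enyi graphs on $N$ nodes. The edge probability inside the community rises from a constant $p_0$ to $p_0+N^{-a}$ with $a>1$, and these parameters are known. The average run length (ARL) must be at least $e^b$, where $\log N\ll b\le N^2$. Let $I$ be the Kullback--Leibler information of one graph and fix $\eta>0$. For $1/2<\beta<1$ and $N\log^3N\le M\le s^2N^{-\eta}$, the optimal worst-case expected delay is
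\[
\frac{1+o(1)}{I}\Big(b+\frac{N^2b}{s^2+4Nb}\Big).
\]
It is attained, with nearly linear work in the size of each graph, by a mixture method that learns its mixing probabilities online. For $N^\eta\max(s,N/s)^2\le M\le N^2$ and $b\ge s\sqrt M/N$, the second term becomes $N^{1+o(1)}s/\sqrt M$. The lower bounds allow unlimited computation and use no hardness conjecture.
\end{abstract}

\section{Introduction}

A monitor that watches a network for an emerging community has to summarize each graph before the next one arrives. This paper asks how much detection delay such summarizing must cost.

Marangoni-Simonsen and Xie \cite{MX} posed online community detection as a changepoint problem. They proposed an Exhaustive Search (ES) and two cheaper methods, the mixture and the Hierarchical Mixture (H-Mix). For a fixed network and ARL $e^b\to\infty$, ES attains Lorden's bound $b/I$ \cite{Lorden,XX}. Later work includes spectral procedures \cite{ZXX} and minimax rates for network changes \cite{YPWR}. These results leave open the best delay available to a procedure of feasible size in a large network.

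Existing evidence about feasibility is of two kinds. The first concerns running time for a single graph. There the statistical limits are known \cite{AV}, while the computational lower bounds assume planted clique conjectures \cite{HWX,BJ} or restrict the algorithm, for example to low-degree polynomials \cite{SW}. The second kind concerns memory or access to the data, and is unconditional. It includes communication arguments for streaming estimation \cite{Shamir,DH}, memory bounds for planted structures such as bicliques \cite{GHPS}, and bounds on adaptive edge queries \cite{RS,HMP}. Streaming algorithms for block models appear in \cite{YLP}. To our knowledge, no earlier result gives the optimal relation between ARL, delay and memory for an emerging community.

We obtain this relation for weak signals, meaning that the edge probability increases by $N^{-a}$ with $a>1$. There are two results.
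\begin{itemize}
\item For communities larger than $\sqrt N$ by a power of $N$, we find the optimal delay, including its leading constant, for $\log N\ll b\le N^2$. It is the same for every memory size from $N\log^3N$ to $s^2N^{-\eta}$ bits. It is attained by an Adaptive Mixture (A-Mix) method.
\item For memory beyond $N^\eta\max(s,N/s)^2$ and $b\ge s\sqrt M/N$, we find the optimal exponent of the delay added to Lorden's bound. For example, if $b=N^c$ with $\beta<c<\min(1,2\beta)$, then $N^{2(1+\beta-c)+o(1)}$ bits are necessary and sufficient for attaining that bound to first order.
\end{itemize}
The main difficulty is in the lower bounds. The memory allowed is far larger than the $s\log N$ bits that describe the community, and a procedure does learn polynomially many bits about the community before it can stop. We therefore bound what is learned about each node separately, when the labels of all other nodes are given.

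Section~\ref{sec:form} defines the problem, Section~\ref{sec:meth} describes the methods, and Section~\ref{sec:theory} states the theorems. Section~\ref{sec:num} gives examples and Section~\ref{sec:con} lists what remains open. The Appendix contains the proofs.

\section{Formulation}\label{sec:form}

We observe independent symmetric adjacency matrices $X_1,X_2,\dots$ on $N$ nodes, each with independent edges. Up to an unknown time $\kappa\ge0$ every edge has probability $p_0$. After $\kappa$, edges inside an unknown set $S$ of $s$ nodes have probability $p_1$. Write $\EE^{\kappa,S}$ for this model and $\PP^\infty,\EE^\infty$ for the model without a change. Throughout, $p_0\in(0,1)$, $\beta\in(0,1)$ and $a>1$ are fixed and known, $N\to\infty$, and
\begin{equation}\label{eq:regime}
s=\lfloor N^\beta\rfloor,\qquad p_1=p_0+N^{-a},\qquad b/\log N\to\infty,\qquad b\le N^2 .
\end{equation}

An \emph{$M$-bit procedure} has states $Y_t=F_t(Y_{t-1},X_t,\omega)\in\{0,1\}^M$, with $Y_0$ fixed. The maps $F_t$ are arbitrary and $\omega$ is a random seed independent of the data. The alarm time $T\ge1$ is the first visit to a designated state. Following \cite{Pollak}, define
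\[
\mathcal D(T)=\sup_{\kappa\ge 0,\ |S|=s}\EE^{\kappa,S}\{T-\kappa\mid T>\kappa\}.
\]
Let $\mathcal D(M,b)$ be the infimum of $\mathcal D(T)$ over $M$-bit procedures with ARL $\EE^\infty\{T\}\ge e^b$.

We use the notation
\[
\sigma=\frac{p_1-p_0}{\sqrt{p_0(1-p_0)}},\qquad \delta=\sigma^2,\qquad \rho=\frac sN,\qquad q=\frac{s^2}N .
\]
By \eqref{eq:regime}, $\sigma N$ tends to zero like a power of $N$. The information in one graph, when $S$ is known, is
\[
I=\binom s2\Big[p_1\log\frac{p_1}{p_0}+(1-p_1)\log\frac{1-p_1}{1-p_0}\Big]\sim\frac{s^2\delta}4 .
\]

\section{Sequential Community Detection}\label{sec:meth}

Let $g_t$ have zero diagonal and off-diagonal entries $([X_t]_{ij}-p_0)/\sqrt{p_0(1-p_0)}$. The likelihood ratio of one observation of edge $(i,j)$ is $1+\sigma[g_t]_{ij}$. If the edge is active with probability $\alpha$, the ratio is $1+\sigma\alpha[g_t]_{ij}$.

\subsection{Adaptive Mixture (A-Mix) method}

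The mixture methods of \cite{XS,MX} use a common, fixed $\alpha$. We keep a weight $\pi_i\in[0,1]$ for each node, use $\alpha=\pi_i\pi_j$ on edge $(i,j)$, and update
\begin{equation}\label{eq:W}
W\leftarrow W+\sum_{i<j}\log\big(1+\sigma\pi_i\pi_j[g_t]_{ij}\big).
\end{equation}
The weights depend only on earlier graphs, so $e^W$ is a martingale under $\PP^\infty$. This is the nonanticipating principle of \cite{RobS,LP}. Algorithm~\ref{alg} describes one \emph{run}, with
\[
n_1=\Big\lfloor\frac{1-(\log N)^{-2}}{q\delta}\Big\rfloor,\qquad n_2=\Big\lceil\frac1{q\delta\sqrt{\log N}}\Big\rceil .
\]
Its weight update is a one-pass relative of the message passing in \cite{DM,HWXmp}.

\begin{algorithm}[h]
\caption{One run of A-Mix}\label{alg}
\begin{algorithmic}[1]
\STATE Set $W=0$ and $\pi_i=\rho$ for all $i$. Raise an alarm as soon as $W\ge b$.
\STATE \emph{Learning.} For each of $n_1$ graphs, apply \eqref{eq:W}. Then set $\pi_i\leftarrow\min\{1,\pi_i(1+\sigma(g_t\pi)_i)\}$ for all $i$ simultaneously.
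\STATE \emph{Localization.} Freeze $\pi$ and $W$. Sum the vectors $g_t\pi$ over $n_2$ graphs, and let $\widehat S$ index the $s$ largest coordinates.
\STATE \emph{Confirmation.} Set $\pi=\mathbf 1_{\widehat S}$ and apply \eqref{eq:W} to each further graph.
\end{algorithmic}
\end{algorithm}

Since $\kappa$ is unknown, we start a run every $\Delta=\lfloor D/\log N\rfloor$ steps and discard it after $\lceil2D\rceil$ steps, whatever stage it has reached. For A-Mix the design delay $D$ is
\begin{equation}\label{eq:Dstar}
D_*=\frac1I\Big(b+\frac{Nb}{q+4b}\Big)\sim\frac bI+\frac{\lambda}{q\delta},\qquad \lambda=\frac{4b}{q+4b}.
\end{equation}

\subsection{Subnetwork Exhaustive Search (Sub-ES) method}

With more memory we replace the learning stage by a scan of a random subnetwork, as in the query algorithms of \cite{RS,HMP}. Put
\[
N'=\lfloor\sqrt M/\log^2N\rfloor,\qquad s'=\lfloor\rho N'/2\rfloor,\qquad n_1=n_2=\lceil\log^2N/(\delta s')\rceil .
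\]
Each run draws a fresh uniform set of $N'$ nodes and counts each edge within it over $n_1$ graphs. It sets $\pi$ to the indicator of the $s'$-subset with the largest total count, leaving $W=0$. Localization and confirmation follow as before. The design delay is $D=2n_1+b/I$.

\subsection{Complexity}

Stored real numbers are rounded down to multiples of $N^{-C}$ for a large constant $C$, so each takes $O(\log N)$ bits. There are $O(\log N)$ simultaneous runs. Hence A-Mix uses $O(N\log^2N)$ bits and $O(N^2\log N)$ arithmetic operations per graph. Sub-ES uses $O(M/\log^2N+N\log^2N)$ bits, and its search examines $\binom{N'}{s'}$ subsets. Both methods can read a graph one edge at a time within these memory bounds.

\section{Theoretical Analysis}\label{sec:theory}

We first describe the mechanism informally. Under A-Mix, evidence about one node accumulates at rate $\delta\|\pi\|^2$, and this evidence increases $\|\pi\|^2$ at the same relative rate. Thus $\|\pi\|^2$ follows the solution
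\[
q_t=\frac q{1-q\delta t}
\]
of $\dot q_t=\delta q_t^2$, and $W$ follows $(q_t-q)/4$. The latter reaches $b$ at time $\lambda/(q\delta)$. Near time $1/(q\delta)$ the community is found, and from then on $W$ grows at rate $I$.

For the lower bound we show that the posterior distribution of any procedure with small enough memory is dominated by the same equation. A procedure can study a few nodes closely, and we concede their labels to it. Its state is only weakly sensitive to the label of any other node. Weak sensitivity prevents it from aligning its next summary with the community, and this in turn keeps the sensitivity weak.

\begin{thm}\label{thm1}
Assume \eqref{eq:regime} with $\beta>1/2$, and fix $\eta>0$. If $N\log^3N\le M\le s^2N^{-\eta}$, then
\[
\mathcal D(M,b)=\frac{1+o(1)}I\Big(b+\frac{N^2b}{s^2+4Nb}\Big),
\]
and A-Mix attains this delay.
\end{thm}

\begin{thm}\label{thm2}
Assume \eqref{eq:regime} and fix $\eta>0$. Suppose $N^\eta\max(s,N/s)^2\le M\le N^2$ and $b\ge s\sqrt M/N$. Then for each fixed $\eps>0$ and all large $N$,
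\[
(1-\eps)b+N^{-\eps}\frac{sN}{\sqrt M}\ \le\ I\,\mathcal D(M,b)\ \le\ (1+\eps)b+N^{\eps}\frac{sN}{\sqrt M}.
\]
Sub-ES attains the upper bound.
\end{thm}

Both lower bounds remain true if $F_t$ may read all of $Y_1,\dots,Y_{t-1}$. They therefore also cover a monitor that permanently records $M$ adaptively chosen bits about every graph.

For $\beta>1/2$ and $s\le b\le N^{1-\eta}$, the two theorems identify $s^2N^{o(1)}$ as the memory at which the delay starts to fall. Below it the delay is $(1+o(1))/(q\delta)$. For comparison, in the Gaussian analogue, message passing on the stored sum of all the matrices localizes the community after $(1+o(1))/(eq\delta)$ observations \cite{HWXmp}.

\section{Numerical Examples}\label{sec:num}

Table~\ref{tab} evaluates the theorems for $\beta=3/4$, so that $q\sim N^{1/2}$. The entries are asymptotic values and are not simulations. The first column shows a plateau: for $q\ll b\ll N$, making false alarms rarer costs nothing to first order. The row $b=N^{0.8}$ shows that limited memory can multiply the delay by a power of $N$.

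\begin{table}[h]
\centering
\caption{Asymptotic value of $I\,\mathcal D(M,b)$ for $\beta=3/4$. A dash marks a case the theorems do not cover.}\label{tab}
\begin{tabular}{|l|c|c|c|}\hline
 & $N\log^3N\le M\le N^{1.4}$ & $M=N^{1.7}$ & $M=N^{1.95}$\\ \hline
$b=N^{0.2}$ & $N^{0.7}$ & -- & --\\ \hline
$b=N^{0.5}/4$ & $N/8$ & -- & --\\ \hline
$b=N^{0.75}$ & $N/4$ & $N^{0.9+o(1)}$ & $N^{0.775+o(1)}$\\ \hline
$b=N^{0.8}$ & $N/4$ & $N^{0.9+o(1)}$ & $N^{0.8}$\\ \hline
$b=N/4$ & $N/2$ & $N/4$ & $N/4$\\ \hline
\end{tabular}
\end{table}

\section{Conclusions and Future Work}\label{sec:con}

For a weak community of size $N^\beta$ with $\beta>1/2$, a mixture statistic with learned node weights is first-order optimal among all procedures with at most $s^2N^{-\eta}$ bits. With larger memory and sufficiently rare false alarms, exhaustive search on a random subnetwork is optimal up to a factor $N^{o(1)}$.

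Several cases remain open. We have not determined the delay for $M<N\log^3N$, for $M<(N/s)^2$ when $\beta<1/2$, or for $M>s^2$ when $b<s\sqrt M/N$. The condition $a>1$ is probably not sharp. Some such condition is needed, because unlimited computation can find a strong community in a single graph. Finally, our ARL refers to the Erd\H{o}s--R\'enyi null. We make no claim about the ``false communities'' discussed in \cite{MX}.

\appendices

\section{Upper bounds}

Constants $C,C_m,c$ are positive, may depend on fixed parameters, and may change from line to line.

\subsection{From one run to the stopping rule}

Since $|\sigma(g_t\pi)_i|\le C\sigma N=o(1)$, the weights stay in $[0,1]$. Rounding only decreases $W$. By Ville's inequality, a run raises an alarm with $\PP^\infty$-probability at most $e^{-b}$. Hence $\PP^\infty\{T\le\Delta\lfloor e^b/2\rfloor\}\le1/2$. Also $\Delta\to\infty$, because $D\ge b/I$ and $I\to0$. So the ARL is at least $e^b$.

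We shall prove the following for each fixed $\eps\in(0,1/2)$, uniformly in $S$:
\begin{quote}
$(*)$ A run on post-change data raises an alarm within $(1+\eps+o(1))D$ steps with probability $1-o(1)$.
\end{quote}
Some run starts within $\Delta=o(D)$ steps of the change. Post-change runs on disjoint time intervals are independent of each other and of the past. Using such runs at spacing at most $3D$ and summing a geometric series, we see that $(*)$ gives $\mathcal D(T)\le(1+o(1))D$.

Let $x=\mathbf 1_S$. Coordinate $i$ of the localization sum has mean $n_2\sigma x_i(\langle\pi,x\rangle-\pi_i)$. By Hoeffding's inequality, with probability $1-o(1)$ every coordinate is within $C\|\pi\|\sqrt{n_2\log N}$ of its mean. Thus $\widehat S=S$ with probability $1-o(1)$ whenever
\begin{equation}\label{eq:loc}
\langle\pi,x\rangle\ge2,\qquad n_2\delta\langle\pi,x\rangle^2/\|\pi\|^2\gg\log N .
\end{equation}
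When $\widehat S=S$, the confirmation increments are independent with mean $I$ and variance $O(I)$. By Chebyshev's inequality, $\lceil(1+\eps)b/I\rceil$ of them sum to at least $b$ with probability $1-o(1)$.

\subsection{A-Mix}

Let $\pi_t$ be the weight vector after $t$ learning steps. Put $A_t=\langle\pi_t,x\rangle$ and $B_t=\|\pi_t\|^2$, so $A_0=B_0=q$. For $t\le n_1$ we have $q\le q_t\le q\log^2N$, and $q$ grows like a power of $N$. Let $\tau$ be the minimum of $n_1$ and the first time that one of the following fails:
\begin{equation}\label{eq:tube}
\max_i\pi_{t,i}\le\sqrt\rho,\qquad |A_t/q_t-1|\le1/\log N,\qquad |B_t/q_t-1|\le1/\log N .
\end{equation}
Rounding adds an arbitrarily small power of $N$ to each increment below. There are polynomially many steps, so we omit it.

Fix $t<\tau$, condition on the past, and set $y_i=\sigma(g_{t+1}\pi_t)_i$. Then $|y_i|=o(1)$, the cap at $1$ is inactive, and
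\[
\EE y_i=\delta x_i(A_t-\pi_{t,i}),\qquad \EE y_i^2=\delta B_t(1+O(N^{-c})),\qquad \EE y_i^4=O(\delta^2q_t^2).
\]
The increments of $A_t$ and $B_t$ are $\sum_i x_i\pi_{t,i}y_i$ and $\sum_i\pi_{t,i}^2(2y_i+y_i^2)$. Using $\pi_{t,i}\le\sqrt\rho$, their means are $\delta A_t^2(1+O(N^{-c}))$ and $\delta B_t^2(1+O(N^{-c}))$.

Both increments have second moment $O(\delta q_t^2)$. Indeed, $\sum_iv_iy_i$ has variance at most $C\delta\|v\|^2B_t$. The means and the $L^2$ norm of $\sum_i\pi_{t,i}^2y_i^2$ are $O(\delta q_t^2)$, and $\delta q_t^2=o(1)$.

The relative increments are uniformly $o(1)$. By Taylor expansion, the increments of $1/A_t$ and $1/B_t$ therefore have mean $-\delta(1+O(N^{-c}))$ and second moment $O(\delta/q^2)$. Since $1/q_t=1/q-\delta t$ and $n_1\delta\le1/q$, Doob's inequality gives
\[
\max_{t\le\tau}\Big(\Big|\frac1{A_t}-\frac1{q_t}\Big|+\Big|\frac1{B_t}-\frac1{q_t}\Big|\Big)=O(N^{-c}/q)+O_\PP(q^{-3/2}).
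\]
So the last two conditions in \eqref{eq:tube} hold at $\tau$ with probability $1-o(1)$.

For fixed $m$ we have $\EE(1+y_i)^m\le1+C_m\delta q_t$, and $\delta\sum_{t<n_1}q_t\le2\log\log N$. Hence $\EE\pi_{\tau,i}^m\le\rho^m(\log N)^{2C_m}$. With $m$ large, a union bound shows that the first condition also holds at $\tau$ with probability $1-o(1)$. Thus, with probability $1-o(1)$, \eqref{eq:tube} holds for all $t\le n_1$.

For $t<\tau$ the increment of $W$ has variance $O(\delta q_t^2)$ and mean
\[
\delta\sum_{i<j}\Big(\pi_{t,i}\pi_{t,j}x_ix_j-\frac{1+O(\sigma)}2\pi_{t,i}^2\pi_{t,j}^2\Big)=(1+o(1))\frac{\delta q_t^2}4 .
\]
Also $q_{t+1}-q_t=\delta q_tq_{t+1}\sim\delta q_t^2$. So $W_t=(1+o_\PP(1))(q_t-q)/4$ at any deterministic $t\le n_1$ with $q_t-q\to\infty$.

If $b\le q\log N$, take the first $t$ with $q_t-q\ge4(1+\eps)b$. Then $t\le n_1$ and $t\le1+(1+\eps)\lambda/(q\delta)$, which proves $(*)$.

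If $b>q\log N$, then $\lambda\to1$. With probability $1-o(1)$ we have $W_{n_1}\ge0$ and $A_{n_1}\sim B_{n_1}\sim q\log^2N$, so \eqref{eq:loc} holds. The alarm then comes by time $n_1+n_2+\lceil(1+\eps)b/I\rceil$, which again proves $(*)$.

\subsection{Sub-ES}

Under the hypotheses of Theorem~\ref{thm2}, $s'\ge N^{\eta/3}$ and $M\ge N^{1+\eta}$. In particular the method fits in $M$ bits. With probability $1-o(1)$ the subnetwork contains at least $s'$ nodes of $S$.

Sum the entries of $g_t$ over the pairs of an $s'$-set and over $n_1$ graphs. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ all such sums are within $C\sqrt{n_1s'^3\log N}=o(\sigma n_1s'^2)$ of their means. A set with $j$ nodes in $S$ has mean $\sigma n_1\binom j2$. The maximizer therefore has at least $s'/2$ nodes in $S$, which gives \eqref{eq:loc} and $(*)$. Finally $n_1I=O(sN\log^4N/\sqrt M)$. This proves the upper bound in Theorem~\ref{thm2}.

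\section{The likelihood ratio of an arbitrary procedure}

We identify $x\in\{0,1\}^N$ with a set of nodes. Let $\PP_x$ be the law under which every graph has community $x$. Let $\PP,\EE$ refer to the joint law when the $x_i$ are independent Bernoulli$(\rho)$.

Let $\FF_0$ be independent of $x$ and the graphs. Let $\FF_{t+1}$ be generated by $\FF_t$ and an $M$-bit function $Y_{t+1}$ of $X_{t+1}$, where the function may depend on $\FF_t$ and $M\le N^2$. Define
\[
\Lambda_x(X_t)=\prod_{i<j:\ i,j\in x}(1+\sigma[g_t]_{ij}),\qquad \ell_t(x)=\EE^\infty\{\Lambda_x(X_t)\mid\FF_t\},\qquad L_t(x)=\prod_{r=1}^t\ell_r(x).
\]
Then $L_t(x)$ is the density of $\PP_x$ with respect to $\PP^\infty$ on $\FF_t$. Let $\bar L_t$ be its average over the prior, and let $\nu_t$ be the posterior law of $x$ given $\FF_t$. We write $\mu[f]=\int f\,d\mu$.

A quantity is \emph{negligible} if it is $O(N^{-C})$ for every fixed $C$, uniformly over procedures, times and nodes.

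\begin{prop}\label{prop}
Fix $\eps\in(0,1/10)$, $\eta_0>0$ and $0<\zeta\le\min(\eta_0,1-\beta)/10$. Let $n$ be a positive integer, and put
\[
u=n\delta,\qquad Q_0=(1+\eps)q,\qquad Q_t=\frac{Q_0}{1-Q_0\delta t},\qquad k=N^{6\zeta}(1+u\rho^2M).
\]
Suppose $Q_0u\le1-\eps$ and $u+u^2\rho^2M\le N^{-\eta_0}$. Then, except on an event of negligible $\PP$-probability,
\[
\log\bar L_n\le(1+3\eps)\frac\delta4\sum_{t<n}(Q_t+2k)^2+\eps b .
\]
\end{prop}

The hypotheses imply that $uk=o(1)$, that $u\le N/s^2$, and that $n$ is at most a power of $N$. We need three preliminary tools.

\subsection{The information budget of one step}

Let $\bar g_{j,t+1}$ be row $j$ of $\EE^\infty\{g_{t+1}\mid\FF_{t+1}\}$, viewed as a column vector. Define the $\FF_t$-measurable matrix
\[
K_{j,t}=\EE^\infty\{\bar g_{j,t+1}\bar g_{j,t+1}^{\top}\mid\FF_t\}.
\]
It is positive semidefinite, and
\begin{equation}\label{eq:budget}
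\|K_{j,t}\|_{\rm op}\le1,\qquad \sum_j\tr K_{j,t}\le CM .
\end{equation}
The first bound is Jensen's inequality. For the second, condition on $\FF_t$. The edges of $X_{t+1}$ are independent, so their mutual informations with $Y_{t+1}$ sum to at most $M\log2$. By Pinsker's inequality, the term of edge $(i,j)$ is at least $2p_0(1-p_0)[K_{j,t}]_{ii}$. Trace bounds of this kind are standard; see \cite{BHO}.

\subsection{Changing one label}

For martingale differences $\xi_i$ and $m\ge2$, the Burkholder and Minkowski inequalities give
\begin{equation}\label{eq:burk}
\Big\|\sum_i\xi_i\Big\|_m\le C_m\Big(\sum_i\|\xi_i\|_m^2\Big)^{1/2}.
\end{equation}
Write $O_m(y)$ for a variable whose $L^m(\PP^\infty)$ norm, conditional on $\FF_t$, is at most $C_my$ for every fixed $m$. For a set $E$ of pairs let $\Lambda_E=\prod_{e\in E}(1+\sigma[g_{t+1}]_e)$. Then
\begin{equation}\label{eq:mom}
\Lambda_E^{\pm1}=O_m(1),\qquad \Lambda_E-1=O_m(\sigma\sqrt{|E|}),\qquad \Lambda_E-1-\sigma\sum_{e\in E}[g_{t+1}]_e=O_m(\delta|E|).
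\end{equation}
The first bound holds because each factor has moment of order $\pm m$ at most $1+C_m\delta$, and $\delta N^2=o(1)$. For the others, order $E$ and let $\Lambda_{<e}$ be the partial products. Apply \eqref{eq:burk} to $\sum_e\sigma[g_{t+1}]_e\Lambda_{<e}$, and then to $\sum_e\sigma[g_{t+1}]_e(\Lambda_{<e}-1)$. By the first bound and Cauchy--Schwarz, every one-step $O_m$ estimate also holds under each $\PP_x$.

For a fixed $x$ define
\[
R_{j,t}(x)=\frac{L_t(x\cup j)}{L_t(x\setminus j)},\qquad
d_{j,t}=\frac{R_{j,t+1}(x)}{R_{j,t}(x)}-1=\frac{\ell_{t+1}(x\cup j)-\ell_{t+1}(x\setminus j)}{\ell_{t+1}(x\setminus j)} .
\]
Under $\PP_{x\setminus j}$, the variable $d_{j,t}$ has mean zero given $\FF_t$. Let $v_{j,t}$ be its conditional variance under that law.

Suppose $|x|\le2s$. We have $\Lambda_{x\cup j}-\Lambda_{x\setminus j}=\Lambda_{x\setminus j}(\Lambda_E-1)$, where $E$ is the star from $j$ to $x\setminus j$. By \eqref{eq:mom} and the inequalities of H\"older and Jensen, the numerator of $d_{j,t}$ is $\sigma\langle\bar g_{j,t+1},x\rangle+O_m(\delta s^{3/2})$, and $\ell_{t+1}(x\setminus j)^{\pm1}=1+O_m(\sigma s)$. Therefore
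\begin{equation}\label{eq:flip}
d_{j,t}=\sigma\langle\bar g_{j,t+1},x\rangle+O_m(\delta s^{3/2})=O_m(\sigma\sqrt s),\qquad
v_{j,t}=\delta\,x^\top K_{j,t}x+O(\sigma^3s^2).
\end{equation}

\subsection{A concentration inequality}

The next lemma is proved in the style of Stein's method for concentration \cite{Chatterjee}. No constant multiplies the level $A$ in its conclusion, which is what makes Theorem~\ref{thm1} sharp.

\begin{lem}\label{lem}
Let $\mu$ be a measure on $\{0,1\}^N$ with full support and mass at most one, and put $\phi_j(x)=\mu(x_j=1\mid x_i,\ i\ne j)$. Let $V$ be a matrix with $\|V\|_{\rm op}\le1$ whose columns $V_j$ vanish for $j\notin J$. Let $A,r>0$, and suppose that
\[
\max_{j\in J}\phi_j\le r,\qquad \sum_{j\in J}\phi_j^2\le A^2
\]
on a set $G$. Then for every integer $m\ge3$,
\[
\mu\big[(\|Vx\|-A)_+^m\big]\le C_m(1+\sqrt r\,\|V\|_F)^m+2N^m\mu(G^c).
\]
\end{lem}

\begin{proof}
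Let $\Phi(y)=(\|y\|-A)_+^m$ and $f=(\|Vx\|-A)_+$. The Hessian of $\Phi$ has norm at most $m(m-1)(\|y\|-A)_+^{m-2}$. Every function $\psi$ satisfies $\mu[x_j\psi(x)]=\mu[\phi_j(x)\psi(x\cup j)]$. Hence
\[
m\,\mu[f^m+Af^{m-1}]=\mu[\langle Vx,\nabla\Phi(Vx)\rangle]=\mu\Big[\sum_j\phi_j\langle V_j,\nabla\Phi(V(x\cup j))\rangle\Big].
\]
Since $\|V(x\cup j)-Vx\|\le\|V_j\|\le1$, the last integrand is at most
\[
\langle V\phi,\nabla\Phi(Vx)\rangle+m(m-1)(f+1)^{m-2}\sum_j\phi_j\|V_j\|^2 .
\]
On $G$ the first term is at most $mAf^{m-1}$. Off $G$ we bound the original integrand by $mN^m$. Thus
\[
\mu[f^m]\le(m-1)r\|V\|_F^2\,\mu[(f+1)^{m-2}]+N^m\mu(G^c).
\]
By Young's inequality, the first term on the right is at most $\frac12\mu[f^m]+C_m(1+\sqrt r\|V\|_F)^m$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop}}

The argument borrows from adaptive data analysis the principle that insensitivity to single coordinates prevents overfitting \cite{Dwork}, and the idea of keeping a separate budget for each coordinate \cite{FZ}. Here the insensitivity has to be proved together with its consequence.

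Put $\bar\rho=\rho N^\zeta$. Define the set of \emph{heavy} nodes
\[
H_t=\Big\{j:\ \delta\sum_{r<t}\tr K_{j,r}>\frac1{\rho N^{4\zeta}}\Big\}.
\]
By \eqref{eq:budget}, $|H_n|\le h:=CuM\rho N^{4\zeta}$, and $h\bar\rho\le CkN^{-\zeta}$. Define also
\begin{align*}
\theta_{j,t}&=\sqrt{Q_t/(1+\eps/2)}+\sqrt k+N^\zeta\big(1+\sqrt{\bar\rho\tr K_{j,t}}\big),\\
Z_t(x)&=\max\Big\{0,\ |x\cap H_t|-k,\ \max_{j,\ r<t}\big(\|K_{j,r}^{1/2}x\|-\theta_{j,r}\big)\Big\}.
\end{align*}
Both $H_{t+1}$ and $Z_{t+1}(x)$ are $\FF_t$-measurable and nondecreasing in $t$, and $Z_0=0$. Changing one coordinate of $x$ changes $Z_t(x)$ by at most one.

The posterior odds of $x_j=1$, given the other labels, are $o_{j,t}(x)=\rho R_{j,t}(x)/(1-\rho)$. Let
\[
G_t=\Big\{x:\ \max_{j\notin H_t}o_{j,t}(x)\le\frac{\bar\rho}2,\quad \sum_{j\notin H_t}o_{j,t}(x)^2\le\frac{Q_t}{1+3\eps/4}\Big\}.
\]

\medskip\noindent\emph{Step 1: for $t\le n$, the probability $\PP\{Z_t(x)\le N^\zeta,\ x\notin G_t\}$ is negligible.}

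The event $|x|>2s$ is negligible, so fix $x$ with $|x|\le2s$. Let $\tau_j$ be the first $r$ such that $r=n$, or $Z_{r+1}(x)>N^\zeta$, or $j\in H_{r+1}$. This is a stopping time. For $r<\tau_j$,
\[
x^\top K_{j,r}x\le(\theta_{j,r}+N^\zeta)^2\le Q_r+C\big(k+N^{2\zeta}\bar\rho\tr K_{j,r}\big),
\]
where we used $(y+z)^2\le(1+\eps/2)y^2+Cz^2$. Since $j\notin H_{\tau_j}$, \eqref{eq:flip} gives the pathwise bound
\begin{equation}\label{eq:var}
\sum_{r<t\wedge\tau_j}v_{j,r}\le\delta\sum_{r<t}Q_r+C(uk+N^{-\zeta}+u\sigma s^2)\le\log\frac{Q_t}{Q_0}+o(1).
\end{equation}
The right side is bounded, because $Q_t\le Q_0/\eps$.

For an integer $m\ge2$, the conditional mean of $(1+d_{j,r})^m$ under $\PP_{x\setminus j}$ is at most $1+C_mv_{j,r}+C_m(\sigma\sqrt s)^3$. Moreover $n(\sigma\sqrt s)^3\le\sigma N=o(1)$. By \eqref{eq:var}, every fixed moment of $R_{j,t\wedge\tau_j}$ is therefore bounded under $\PP_{x\setminus j}$. If $j\in x$, its $m$th moment under $\PP_x$ equals its $(m+1)$st moment under $\PP_{x\setminus j}$. So all fixed moments are bounded under $\PP_x$ as well. Outside a negligible event,
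\begin{equation}\label{eq:Rmax}
R_{j,t\wedge\tau_j}\le N^\zeta/4\qquad\text{for all }j .
\end{equation}

For $j\notin x$ the process
\[
U_{j,t}=R_{j,t\wedge\tau_j}^2\prod_{r<t\wedge\tau_j}(1+v_{j,r})^{-1}
\]
is a $\PP_x$-martingale with mean one. The increment of $\sum_{j\notin x}U_{j,t}$ is $\sum_{j\notin x}c_j(2d_{j,t}+d_{j,t}^2-v_{j,t})$, where $c_j\in[0,U_{j,t}]$ is $\FF_t$-measurable. By \eqref{eq:flip}, this increment equals
\[
2\sigma\sum_{j\notin x}c_j\langle\bar g_{j,t+1},x\rangle+O_m(\delta s^{3/2}\|c\|_1).
\]
The first term is the conditional expectation of a weighted sum over distinct pairs, so it is $O_m(\sigma\sqrt s\,\|c\|_2)$. The $c_j$ have bounded moments. Hence \eqref{eq:burk} and $u\le N/s^2$ give
\[
\Big\|\sum_{j\notin x}(U_{j,t}-1)\Big\|_{L^m(\PP_x)}\le C_m\sqrt n\big(\sigma\sqrt{sN}+\delta s^{3/2}N\big)\le C_mN\big(s^{-1/2}+\sigma N\big).
\]
Thus $\sum_{j\notin x}U_{j,t}\le(1+1/\log N)N$ outside a negligible event.

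If $Z_t(x)\le N^\zeta$, then $\tau_j\ge t$ for every $j\notin H_t$. Combining the last bound with \eqref{eq:var} and \eqref{eq:Rmax}, we get
\[
\sum_{j\notin H_t}o_{j,t}^2\le(1+o(1))\rho^2\Big(\frac{NQ_t}{Q_0}+2sN^{2\zeta}\Big)=(1+o(1))\frac{Q_t}{1+\eps}.
\]
Together with \eqref{eq:Rmax}, this shows $x\in G_t$.

\medskip\noindent\emph{Step 2: a weighted posterior.}

Conditioning on $Z_t=0$ could distort the odds of single labels. We use instead the weight
\[
w_t(x)=\exp(-Z_t(x)/\log N),\qquad \mu_t=w_t\nu_t .
\]
This changes each conditional odds by a factor of at most $e^{1/\log N}$. So the conditional probabilities $\phi_j$ of $\mu_t$ satisfy, on $G_t$,
\begin{equation}\label{eq:phi}
\max_{j\notin H_t}\phi_j\le\bar\rho,\qquad \sum_{j\notin H_t}\phi_j^2\le\frac{Q_t}{1+\eps/2}.
\end{equation}
Furthermore, by Step 1,
\begin{equation}\label{eq:negl}
\EE\,\mu_t(G_t^c)\le\PP\{Z_t(x)\le N^\zeta,\ x\notin G_t\}+e^{-N^\zeta/\log N}\quad\text{is negligible.}
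\end{equation}
This estimate uses no induction hypothesis, so errors do not compound over time.

Condition on $\FF_t$ and apply Lemma~\ref{lem} to $\mu_t$, using \eqref{eq:phi}. Take $V$ to be $K_{j,t}^{1/2}$ with its columns in $H_t$ set to zero, so that $\|V\|_F^2\le\tr K_{j,t}$. When $Z_t(x)=0$ we have $w_t(x)=1$ and $\|K_{j,t}^{1/2}x\|\le\|Vx\|+\sqrt k$. Markov's inequality gives
\begin{equation}\label{eq:fail1}
\PP\{Z_t(x)=0,\ \|K_{j,t}^{1/2}x\|>\theta_{j,t}\}\le C_mN^{-m\zeta}+2N^m\,\EE\,\mu_t(G_t^c).
\end{equation}
Since $m$ is arbitrary, this probability is negligible.

\medskip\noindent\emph{Step 3: few heavy nodes belong to the community.}

List the nodes $j_1,j_2,\dots$ of $H_n$ in the order in which they become heavy, breaking ties by index. Let $t_i$ be the stopping time with $j_i\in H_{t_i+1}\setminus H_{t_i}$, and put $t_i=\infty$ if there is no $i$th node. For fixed $i_1<\dots<i_m$ put
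\[
\Gamma_0=1,\qquad \Gamma_l=\EE\big\{w_{t_{i_l}}(x)\,x_{j_{i_1}}\cdots x_{j_{i_l}};\ t_{i_l}<n\big\}.
\]
On $\{t_{i_l}=t\}$, the nodes in this product are distinct and $\FF_t$-measurable, and the last one is not in $H_t$. Under $\mu_t$ we may replace its label by its conditional probability, which is at most $\bar\rho$ on $G_t$. Since $w_t$ is nonincreasing in $t$,
\[
\Gamma_l\le\bar\rho\,\Gamma_{l-1}+\sum_{t<n}\EE\,\mu_t(G_t^c).
\]
By \eqref{eq:negl}, $\Gamma_m$ is at most $\bar\rho^m$ plus a negligible term. Sum over the at most $\min(h,N)^m$ choices of indices. For $t<n$ we obtain, up to a negligible term,
\[
\EE\Big\{w_t(x)\binom{|x\cap H_{t+1}|}m\Big\}\le(h\bar\rho)^m\le(CkN^{-\zeta})^m .
\]
The binomial coefficient is at least $(k/m)^m$ when $|x\cap H_{t+1}|>k$. Hence $\PP\{Z_t(x)=0,\ |x\cap H_{t+1}|>k\}$ is negligible.

Together with \eqref{eq:fail1}, this shows that $\PP\{Z_t(x)=0<Z_{t+1}(x)\}$ is negligible. Summing over $t$, so is $\PP\{Z_n(x)>0\}$. Put $G_t'=G_t\cap\{x:|x\cap H_t|\le k\}$. By Step 1, $\EE\,\nu_t((G_t')^c)$ is negligible for $t\le n$.

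\medskip\noindent\emph{Step 4: posterior edge probabilities.}

Let $\psi_j(x)=x_j$ for $j\in H_t$, and $\psi_j(x)=\nu_t(x_j=1\mid x_i,\ i\ne j)$ otherwise. On $G'_t$ we have $\|\psi\|^2\le Q_t+k$. Moreover $\nu_t[x_j]=\nu_t[\psi_j]$, and $\nu_t[x_ix_j]=\nu_t[x_i\psi_j]$ for $i\ne j$.

Let $\Xi$ be a nonnegative matrix with zero diagonal and $\|\Xi\|_F=1$. Let $\xi$ be the unit vector of the norms of its rows $\Xi_i$. Then
\begin{align*}
\nu_t[x^\top\Xi x]&=\sum_i\nu_t[x_i\langle\Xi_i,\psi\rangle]\le\sqrt{Q_t+k}\ \nu_t[\langle\xi,x\rangle]+N\nu_t((G_t')^c),\\
\nu_t[\langle\xi,x\rangle]&=\nu_t[\langle\xi,\psi\rangle]\le\sqrt{Q_t+k}+\sqrt N\,\nu_t((G_t')^c).
\end{align*}
Take the supremum over $\Xi$ and apply Markov's inequality to the error terms. Outside a negligible event,
\begin{equation}\label{eq:frob}
\Psi_t:=\sum_{i\ne j}\nu_t[x_ix_j]^2\le(Q_t+2k)^2\qquad\text{for all }t\le n .
\end{equation}

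\medskip\noindent\emph{Step 5: the likelihood ratio.}

Condition on $\FF_t$ and let $\bar\Lambda=\nu_t[\Lambda_x(X_{t+1})]$. Then $\bar L_{t+1}/\bar L_t=\EE^\infty\{\bar\Lambda\mid\FF_{t+1}\}$, and
\[
\EE^\infty(\bar\Lambda-1)^2=(\nu_t\otimes\nu_t)\Big[(1+\delta)^{\binom{|x\cap x'|}2}-1\Big]\le e^{\delta N^2}\,\frac{\delta\Psi_t}2 .
\]
For $y\ge1-\eps$, Taylor's theorem gives
\[
y^{1+\eps}\le1+(1+\eps)(y-1)+\frac{\eps(1+\eps)}{2(1-\eps)}(y-1)^2 .
\]
For $0\le y<1-\eps$ this holds after adding $2$ to the right side. By \eqref{eq:mom}, $\bar\Lambda-1=O_m(\sigma N)$, so $\PP^\infty\{\bar\Lambda<1-\eps\mid\FF_t\}$ is negligible. Jensen's inequality now yields, for large $N$,
\[
\EE\{(\bar L_{t+1}/\bar L_t)^\eps\mid\FF_t\}\le\EE^\infty\{\bar\Lambda^{1+\eps}\mid\FF_t\}\le\exp\big(\eps(1+3\eps)\delta\Psi_t/4+\delta\big).
\]
Apply Markov's inequality to the resulting supermartingale:
\[
\PP\Big\{\log\bar L_n>(1+3\eps)\frac\delta4\sum_{t<n}\Psi_t+\eps b\Big\}\le e^{u-\eps^2b}.
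\]
This is negligible by \eqref{eq:regime}, and \eqref{eq:frob} completes the proof. \qed

\section{Lower bounds}

\subsection{From the likelihood ratio to the delay}

We adapt the change of measure of \cite{Lai}. Suppose that for every procedure $\log\bar L_n\le y$ outside a negligible event, where $y\ge0$. Let $n'\ge0$ be an integer with
\begin{equation}\label{eq:cond}
y+n'I\le(1-2\eps)b,
\end{equation}
and suppose $\bar n=n+n'$ is at most a power of $N$. We claim that
\begin{equation}\label{eq:claim}
\mathcal D(M,b)\ge(1-o(1))\bar n .
\end{equation}

Let $\EE^\infty\{T\}\ge e^b$. Some multiple $\kappa$ of $\bar n$ satisfies $\PP^\infty\{T>\kappa\}>0$ and
\[
\PP^\infty\{T\le\kappa+\bar n\mid T>\kappa\}\le\bar ne^{-b}.
\]
Otherwise a geometric series would give $\EE^\infty\{T\}<e^b$. Condition on $T>\kappa$, put the seed and the earlier states into $\FF_0$, and restart time at $\kappa$. Let $E$ be the event of an alarm in the next $\bar n$ steps. It is determined by $\FF_n$ and $X_{n+1},\dots,X_{\bar n}$.

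Put $\mathcal L(x)=\bar L_n\prod_{t=n+1}^{\bar n}\Lambda_x(X_t)$. By Bayes' formula,
\[
\PP\{E,\ \mathcal L(x)\le e^{(1-\eps)b}\}=\EE^\infty\Big\{\mathbf 1_E\,\nu_n\big[\mathcal L\,\mathbf 1\{\mathcal L\le e^{(1-\eps)b}\}\big]\Big\}\le\bar ne^{-\eps b},
\]
which is negligible.

Now condition on $|x|=s$. This event has probability at least $1/(N+1)$, so negligible events stay negligible. The sum $\sum_{t=n+1}^{\bar n}\log\Lambda_x(X_t)$ then has mean $n'I$ and variance $O(b)$. By \eqref{eq:cond} and Chebyshev's inequality, $\mathcal L(x)\le e^{(1-\eps)b}$ with probability $1-o(1)$. Hence $\PP\{E\mid|x|=s\}=o(1)$. The worst-case delay is at least the delay averaged over uniform $S$, which proves \eqref{eq:claim}.

\subsection{Proof of the lower bound in Theorem~\ref{thm1}}

Let $z=Q_0u\le1-\eps$. Then
\[
u+u^2\rho^2M\le1/q+N^{-\eta},\qquad u\rho^2M\le qN^{-\eta}.
\]
So Proposition~\ref{prop} applies with small $\eta_0$ and $\zeta$, and $k=o(q)$. Since $\delta\sum_{t<n}Q_t^2\le Q_n-Q_0=Q_0z/(1-z)$, we may take
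\[
y=(1+5\eps)\frac{qz}{4(1-z)}+\eps b .
\]

If $b\le q\log N$, take $n'=0$ and the largest $n$ with $z\le(1-8\eps)\lambda$. Because $q\lambda/(4(1-\lambda))=b$, condition \eqref{eq:cond} holds. In this case $b/I=o(D_*)$, since $q\log N=o(N)$. Therefore $n\ge(1-O(\eps))D_*$ by \eqref{eq:Dstar}.

If $b>q\log N$, take the largest $n$ with $z\le1-\eps$. Then $y\le2\eps b$ for large $N$, so \eqref{eq:cond} holds with $n'=\lfloor(1-4\eps)b/I\rfloor$. Again $n+n'\ge(1-O(\eps))D_*$.

Apply \eqref{eq:claim} and let $\eps\downarrow0$. \qed

\subsection{Proof of the lower bound in Theorem~\ref{thm2}}

Take $n=\lfloor N^{-\eps}/(\delta\rho\sqrt M)\rfloor$. The hypothesis on $M$ gives $\rho\sqrt M\ge N^{\eta/2}\max(q,1)$. Thus $Q_0u=o(1)$ and $u+u^2\rho^2M\le N^{-\eps/2}$, so Proposition~\ref{prop} applies. For small $\zeta$ we also have $q+k=o(\rho\sqrt M)$. Consequently
\[
\delta\sum_{t<n}(Q_t+2k)^2=o(u\rho^2M)=o(\rho\sqrt M)=o(b).
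\]
We may therefore take $y=2\eps b$ and $n'=\lfloor(1-4\eps)b/I\rfloor$ in \eqref{eq:claim}. Since $nI\sim N^{-\eps}sN/(4\sqrt M)$ and $\eps$ is arbitrarily small, the lower bound follows. \qed

\end{document}
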